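# One Trial Average Can Replace the Causal Graph: Certifying Stratified Analyses in Generic Discrete Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment decisions call for causal effects in subgroups of patients. Observational records give precise subgroup estimates under assumptions that are hard to check, while a trial may report only an overall average. We ask when agreement with this one number certifies the subgroup estimates. We consider analyses run separately within the strata of pre-treatment covariates $\mathbf Z$, in the population sampled by the trial. The treatment and outcome mechanisms are arbitrary. The covariates and their possibly hidden ancestors are finite-valued, with generic probability tables. We prove that an analysis that is right on average is right in every stratum under either of two conditions: the analysis is regular, as the formulas of the ID algorithm are, or no edge joins two ancestors of $\mathbf Z$ outside $\mathbf Z$. If both conditions fail, so can the conclusion. Under the second condition the analysis may be any measurable map, and for random tables with bounded densities we obtain a finite-sample guarantee. As a consequence, for a single treatment in a generic finite network, the effect conditional on all recorded pre-treatment covariates can be learned without the causal graph whenever it is identifiable from the records with the graph.

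## 1 INTRODUCTION

Choosing a treatment for a patient requires the expected outcome of that treatment among similar patients, $\tau(\mathbf z)=E[Y\mid do(x),\mathbf z]$. We study its estimation from two samples of one population:

1. Observational data $D_o$, with $N_o$ records of the treatment, the outcome, covariates and possibly mediators.
2. Experimental data $D_e$, with the outcomes of $N_e$ patients randomized to treatment $x$, and no covariates.

An analyst can estimate $\tau(\mathbf z)$ from $D_o$ by covariate adjustment, the front-door formula, an instrument, proxies, or many other strategies. She can then average the estimates and compare the result with the trial. Disagreement refutes the analysis. The meaning of agreement is less clear, because errors in different subgroups may cancel.

Triantafillou et al. (2023) base their Overlap algorithm on this comparison, for covariate adjustment. They exclude cancellation by an assumption, adjustment faithfulness, and prove convergence when the trial records all the covariates involved. We address the question behind their method: *if an analysis, of whatever kind, is right on average, must it be right in each subgroup?*

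To see the difficulty, consider two scenarios with one covariate $Z$. In the first, $Z$ has no causes. The subgroup proportions can be varied while the subgroup errors stay fixed, so cancellation is a coincidence. In the second, $Z$ has hidden causes that also affect treatment and outcome. Changing the proportions now changes the mix of hidden types within each subgroup, and with it the errors. The proportions may even be computable from the subgroup distributions. The errors could therefore cancel for *every* value of the parameters, and Section 5.1 shows that this can happen.

Our contributions, all for finite-valued covariates with finite-valued ancestors, are:

1. **Regular analyses.** For almost every choice of the tables of the covariates and their ancestors, a regular stratified analysis that is right on average is right in every stratum (Theorem 1). Regularity is a smoothness and continuity condition. No faithfulness is required of the treatment or the outcome.
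2. **Arbitrary analyses.** Under a graphical condition on the covariates, regularity is unnecessary. For random tables with bounded densities, the error for a random patient is at most $e^{O(|\mathbf Z|)}$ times the error of the average (Theorem 2). Here the confidence level is fixed, and the numbers of states and of parents outside $\mathbf Z$ are bounded. Exponential growth is unavoidable.
3. **Learning without the graph.** In generic finite networks, the records and one trial average recover every effect, conditional on an ancestral set, that the true graph identifies within strata. For a single treatment this includes the effect given all pre-treatment covariates, whenever it is identifiable from the records (Theorem 4). The restriction to identification within strata cannot be dropped.

Section 2 sets up the model, and Section 3 states the results. Section 4 reviews earlier work, and Section 5 gives examples that mark the limits of the results. Proofs are in the Appendix.

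## 2 PRELIMINARIES

The population follows a causal Bayesian network that may contain hidden variables. The outcome $Y$ takes values in $[0,1]$. Let $\mathbf Z$ be a set of observed covariates, and let $\mathbf A$ consist of $\mathbf Z$ and all its ancestors, observed or hidden. We assume that $\mathbf A$ contains neither the treatment nor the outcome, and that each of its variables has finitely many states, at least two.

We write $\theta$ for the strictly positive probability tables of $\mathbf A$, and $P_\theta$ for the law of $\mathbf A$. The parameter $\theta$ ranges over a product of open simplices, and "almost every" refers to Lebesgue measure.

All other mechanisms are fixed and arbitrary. They may be continuous, deterministic or unfaithful. They enter only through two objects that do not depend on $\theta$: the law $K(\cdot\mid\mathbf a)$ of a patient's record given $\mathbf A=\mathbf a$, and $t(\mathbf a)=E[Y\mid do(x),\mathbf a]$. Let $P$ be the law of a record and $p(\mathbf z)=P_\theta(\mathbf z)$. Then
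$$\tau(\mathbf z)=\sum_{\mathbf a}P_\theta(\mathbf a\mid \mathbf z)\,t(\mathbf a),\qquad \tau=\sum_{\mathbf z}p(\mathbf z)\,\tau(\mathbf z).$$
The trial estimates $\tau$. Theorems 1 and 2 hold for any function $t$, so they also cover contrasts between treatments.

A **method** is a map $\varphi$ from laws of records to real numbers. Its stratified estimates and their average are
$$\varphi_{\mathbf z}=\varphi\big(P(\cdot\mid\mathbf z)\big),\qquad \psi=\sum_{\mathbf z}p(\mathbf z)\,\varphi_{\mathbf z}.$$
For example, $\varphi(Q)=E_Q[Y\mid x]$ gives adjustment for $\mathbf Z$. Within a stratum, a method may use any number of further variables. Since records include $\mathbf Z$, it may also use different strategies in different strata. It may not pool data across strata.

For a distribution $\mu$ on $\mathbf A$, let $\mu K$ be the resulting law of a record. The **bias function** of the method is
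$$b(\mu)=\varphi(\mu K)-\sum_{\mathbf a}\mu(\mathbf a)\,t(\mathbf a).$$
We always assume that $b$ is Borel measurable.

For $\mathbf Z\subseteq\mathbf S\subseteq\mathbf A$ and a value $\mathbf s$, the corresponding **face** is the set of distributions whose support is exactly $\{\mathbf a:\mathbf a_{\mathbf S}=\mathbf s\}$.

**Definition 1.** A method is *regular* if its bias function is real-analytic on each face and continuous on the union of the faces.

Thus a regular method is smooth, and does not jump when a baseline variable becomes constant. Adjustment is regular under treatment positivity. The Wald ratio is regular if the instrument is randomized, lies outside $\mathbf A$, and raises treatment uptake at every $\mathbf a$. Lemma 8 shows that the formulas of the ID algorithm are regular.

**Definition 2.** The set $\mathbf Z$ is *closed* if no edge joins two variables of $\mathbf A\setminus\mathbf Z$.

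A set is *ancestral* if it contains all its observed ancestors. If hidden variables have no parents, as in semi-Markovian models, then every ancestral set is closed.

Our finite-sample results use the following assumption.

**Assumption 1 (Random baseline).** *The rows of the tables in $\theta$ are independent. Each has density at most $L$ relative to the uniform law on its simplex. The method and the other mechanisms are fixed before $\theta$ is drawn.*

This covers the uniform Dirichlet prior. It also covers arbitrary tables mixed with a fixed fraction of independent, uniformly distributed rows.

## 3 CERTIFICATION BY ONE AVERAGE

### 3.1 Regular Methods

**Theorem 1.** *In the setting of Section 2, fix the mechanisms outside $\mathbf A$ and a regular method. Exactly one of the following holds:*

1. *$\varphi_{\mathbf z}=\tau(\mathbf z)$ for every $\mathbf z$ and every $\theta$.*
2. *$\psi\neq\tau$ for almost every $\theta$.*

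The theorem excludes a third possibility, a method that is systematically right on average and wrong in some stratum. For adjustment, it shows that the marginal adjustment equation generically implies $E[Y\mid x,\mathbf z]=\tau(\mathbf z)$. This is the inference that Overlap needs, and it holds even for unfaithful treatment and outcome mechanisms.

The proof starts from the fact that a stratified method cannot see the size of its own stratum. If the errors always cancel, this forces them to be linear in the table of each stratifying variable. We can then condition on that variable's parents, delete the variable, and use induction.

### 3.2 Arbitrary Methods

Analyses that involve pre-tests, model selection or matrix inversion need not be regular. For closed sets this does not matter.

**Theorem 2.** *Let $\mathbf Z$ be closed, with $|\mathbf Z|=m\ge1$. Suppose that each variable of $\mathbf A$ has at most $q$ states, that each variable of $\mathbf Z$ has at most $r$ parents outside $\mathbf Z$, and that Assumption 1 holds. There is a constant $C=C(q,r,L)\geq1$ such that, for every method, all mechanisms outside $\mathbf A$, and every $\alpha\in(0,1)$,*
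$$|\varphi_{\mathbf z}-\tau(\mathbf z)|\le (C/\alpha)^{Cm}\,|\psi-\tau| \tag{1}$$
*with probability at least $1-\alpha$ over $\theta$ and a stratum $\mathbf z\sim p$. In particular, for almost every $\theta$, $\psi=\tau$ implies $\varphi_{\mathbf z}=\tau(\mathbf z)$ for all $\mathbf z$.*

The constant does not depend on the method, the strength of confounding, the number of variables used within strata, or the number of edges within $\mathbf Z$. The theorem applies even if each stratum has a dishonest analyst who sees the law of its hidden variables. Without communicating, these analysts cannot make their errors cancel.

The last assertion holds simultaneously for any countable list of methods. For a closed set, one may therefore try every assignment of the remaining variables to the roles of instrument, mediator or proxy, and generically trust any assignment that reproduces $\tau$ exactly.

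**Corollary 3.** *Under the assumptions of Theorem 2, fix $M$ methods and $\delta>0$, and put $\varepsilon=\frac{\delta}{5}(CM/\alpha)^{-Cm}$. Suppose that, with probability at least $1-\alpha$, $D_o$ gives estimates of every $\varphi_{\mathbf z}$ and every $\psi$ to within $\varepsilon$. Let $\hat\tau$ be the trial mean, with $N_e\ge\log(2/\alpha)/(2\varepsilon^2)$. Accept a method if $|\hat\psi-\hat\tau|\le2\varepsilon$.*

*Then, with probability at least $1-3\alpha$, every method that is right in all strata is accepted, and every accepted method has $|\hat\varphi_{\mathbf z}-\tau(\mathbf z)|\le\delta$ for a new patient $\mathbf z\sim p$.*

For fixed $q,r,L,M,\alpha$, the trial needs $e^{O(m)}/\delta^2$ patients. Section 5.3 gives a lower bound of order $3^m/\delta^2$.

### 3.3 Learning Effects Without the Graph

Now let all variables be finite-valued, with positive tables. The observed variables $\mathbf O$ include covariates $\mathbf V$, one or more treatments $\mathbf X$, the outcome, and any mediators. We assume that $\mathbf V$ is ancestral and contains neither a treatment nor the outcome. Let $\mathcal G$ be the acyclic directed mixed graph (ADMG) obtained by projecting out the hidden variables. The learner knows neither $\mathcal G$ nor the hidden state spaces.

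**Definition 3.** The effect given $\mathbf Z$ is *identifiable within strata* if any two finite causal models with ADMG $\mathcal G$, positive observed laws and the same $P(\cdot\mid\mathbf z)$ have the same $P(Y\mid do(\mathbf X),\mathbf z)$.

For an ADMG $\mathcal G'$ in which $P(Y\mid do(\mathbf X))$ is identifiable, let $\varphi^{\mathcal G'}$ be the formula for the mean given by the ID algorithm. Appendix A.3 defines it on every positive law, whether or not that law comes from $\mathcal G'$.

**Algorithm 1: Certify**

*Input:* $D_o$, the trial mean $\hat\tau$, and a tolerance $\varepsilon$.

1. Let $\hat P$ be the empirical law of $D_o$, with one pseudo-count per cell.
2. Form a *candidate* for each $\mathbf Z\subseteq\mathbf V$, each ADMG $\mathcal G'$ on $\mathbf O\setminus\mathbf Z$ in which the effect is identifiable, and each topological order of $\mathcal G'$.
3. For each candidate, compute $\hat\varphi_{\mathbf z}=\varphi^{\mathcal G'}(\hat P(\cdot\mid\mathbf z))$ for all $\mathbf z$.
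4. Return the candidates with $\big|\sum_{\mathbf z}\hat P(\mathbf z)\hat\varphi_{\mathbf z}-\hat\tau\big|\le\varepsilon$.

Call a candidate *correct* if $\varphi_{\mathbf z}=\tau(\mathbf z)$ for all $\mathbf z$.

**Theorem 4.** *In this setting, fix any positive tables outside $\mathbf V$ and its ancestors. For almost every choice of the remaining tables:*

1. *A candidate is correct if and only if $\psi=\tau$.*
2. *If $\mathbf Z\subseteq\mathbf V$ is ancestral and the effect given $\mathbf Z$ is identifiable within strata, then some candidate with strata $\mathbf Z$ is correct.*
3. *Suppose there is one treatment $X$, and $\mathbf V$ contains all its observed proper ancestors. If $P(Y\mid do(X),\mathbf V)$ is identifiable from $P$ given $\mathcal G$, then some candidate with strata $\mathbf V$ is correct.*
4. *Let $N_o,N_e\to\infty$ and $\varepsilon=\min(N_o,N_e)^{-1/4}$. With probability tending to one, Algorithm 1 returns exactly the correct candidates. Their estimates have error $O_p(N_o^{-1/2})$, however slowly $N_e$ grows.*

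Among the returned candidates, one can choose by accuracy, log loss or expected utility, as Overlap does.

## 4 RELATED WORK

**Combining trials and records.** The closest works are Triantafillou and Cooper (2021) and Triantafillou et al. (2023). They score adjustment sets against a trial that omits covariates, under adjustment faithfulness. The idea of certifying effects on unrecorded covariates is theirs. Dahabreh et al. (2020) discuss benchmarking against trials more broadly. Hussain et al. (2022) and Cui and Yang (2026) test subgroup estimates, and Kallus et al. (2018) correct them, using trials that record the covariates. Aloui et al. (2025) use a trial's outcome distribution to constrain a conditional effect estimator.

**Identification and verification.** Shpitser et al. (2010) prove that an adjustment formula valid in all models of a graph implies conditional ignorability. With the polynomial argument of Meek (1995), this gives the adjustment case of Theorem 1 when *all* tables are generic. Their proof rests on a graphical criterion specific to adjustment. Freni et al. (2026) verify a general formula in a known graph by evaluating it at random parameters. The last step of our Theorem 1 uses the same property of analytic functions. The passage from the average to the strata is the new step.

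Theorem 4 uses the soundness and completeness of the ID algorithm (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2008). Definition 3 adapts the sub-population identifiability of Abouei et al. (2024), and the graph in Lemma 9 encodes their s-components. Jaber et al. (2019) identify effects from a Markov equivalence class, without a trial.

**Cancellation.** Uhler et al. (2013) show that near-cancellations can be common, which motivates quantitative bounds. When $\mathbf A=\mathbf Z$, the average bias is a polynomial with fixed coefficients, and known anti-concentration methods apply (Carbery and Wright, 2001; Kalai et al., 2009). With hidden ancestors, the coefficients are arbitrary functions of the random tables. Lemma 7 handles this case. It is a sublevel set inequality for measurable functions, of the kind studied by Christ (2022) in a different geometry, and it uses the standard fact that Fourier decay implies smoothing. Evans and Didelez (2015) observed that marginal structure can determine stratum probabilities from conditional laws. Section 5.1 builds on that phenomenon.

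## 5 EXAMPLES

Some restriction on pooling is plainly needed. If treatment is randomized in the records, reporting $E[Y\mid x]$ for every patient is right on average and ignores all heterogeneity. We now examine the other restrictions.

### 5.1 Errors That Always Cancel

Let $R_1,R_2,R_3$ be independent $\pm1$ roots and the parents of a binary $S$. Let $S$ be the only parent of $Z$. All are observed, and $\mathbf Z=\{Z\}$, which is not closed. Let $X$ and $Y$ be fair coins independent of everything else, so that $\tau(z)=1/2$.

For a law $Q$ and $j=1,2$, define
$$c_j(s)=\operatorname{Cov}_Q(R_j,R_3\mid S=s),\qquad d_j=E_Q[R_j\mid S=1]-E_Q[R_j\mid S=0],$$
and define $d_3$ likewise. Put $e(s)=d_2c_1(s)-d_1c_2(s)$ and $\varphi(Q)=\tfrac12+E_Q\,e(S)$.

In the whole population, the law of total covariance gives
$$0=E\,c_j(S)+\operatorname{Var}(S)\,d_jd_3,\qquad j=1,2.$$
Hence $E\,e(S)=0$. Conditioning on $Z$ leaves the laws of the roots given $S$ unchanged, so it leaves $e$ unchanged. Therefore $\psi=\tau$ for every $\theta$, while
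$$\varphi_z-\tau(z)=\big(P(S=1\mid z)-P(S=1)\big)\big(e(1)-e(0)\big).$$
For fair roots and $P(S=1\mid R)=\frac12+\frac18(R_2+R_1R_3)$, we get $e(1)=-e(0)=1/8$. The error is thus a nonzero rational function of $\theta$, and is nonzero almost everywhere.

This method is bounded and analytic on positive laws. So neither the boundary condition in Theorem 1 nor closedness in Theorem 2 can be omitted.

### 5.2 An Effect That Needs the Graph

Let $\mathcal G$ have edges $W\to X\to Y$ and $X\leftrightarrow Z\leftrightarrow W\leftrightarrow Y$. Let $\mathcal G^+$ add $Z\leftrightarrow Y$. The observed variables are binary, and each bidirected edge is one hidden variable. In both graphs $\{W\}$ is an adjustment set, so the trial means are the same function of $P$.

In $\mathcal G$ we have $\tau(z)=\tau$, so the effect given the ancestral set $\{Z\}$ is identifiable. In $\mathcal G^+$ we have $\tau(z)\ne\tau$ almost everywhere. We show that, for large enough hidden state spaces, no measurable function of $P$ and the trial means equals $\tau(z)$ almost everywhere in both graphs.

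First, the laws generated by $\mathcal G$ contain an open set. We follow the perturbation idea of Evans (2018), coding the variables as $\pm1$. Assign to $Z$ and $W$ the factors $Z$ and $W$, to $X$ the factor $X$ or $XW$, and to $Y$ the factor $Y$ or $YX$. Each of the 15 nonconstant multilinear monomials $g$ is a product of such factors $\chi_{g,v}$ over a segment $I_g$ of the bidirected path. The segments needed are
$$\{Z\},\ \{W\},\ \{Z,W\},\ \{X\},\ \{X,Z\},\ \{Y\},\ \{W,Y\},\ \{X,Z,W,Y\}.$$
Let each hidden variable carry an independent fair sign for each $g$. Let $\sigma_{g,v}$ be the product of the $g$-signs on the edges of $I_g$ at $v$. Give $v$ the table
$$\tfrac12\Big(1+\sum_{g:\,v\in I_g}c_{g,v}\,\chi_{g,v}\,\sigma_{g,v}\Big),$$
with small coefficients. After averaging over the signs, a term survives only if each $g$ in it is used by all of $I_g$. Writing $u_g=\prod_v c_{g,v}$, the observed law is therefore a polynomial in $u$ of the form $\frac1{16}(1+\sum_gu_g\,g+O(|u|^2))$. It covers a neighborhood of the uniform law.

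By Sard's theorem, the map from tables to $P$ is a submersion near some positive parameter of $\mathcal G$. The map for $\mathcal G^+$ is then a submersion near the same parameter, with the new hidden variable ignored. A rule that is right almost everywhere in $\mathcal G$ must return $\tau$ for almost every nearby $P$. It therefore returns $\tau$ for almost every nearby parameter of $\mathcal G^+$, where it is wrong.

### 5.3 The Trial Size Is Exponential

Let $Z_1,\dots,Z_m$ be independent $\pm1$ roots with uniformly drawn tables, so their means $\mu_i$ are uniform on $(-1,1)$. Let $X$ copy a hidden fair coin $U$, and fix $0<\delta\le1/4$. In the first model, $Y$ is always a fair coin. The second differs only when the treatment is $x$ and $U\ne x$, in which case $Y$ has mean $\frac12+2\delta\prod_iZ_i$.

The records have the same law in both models. Adjustment is exact in the first, and has error $\delta$ for every patient in the second. The trial means differ by $\delta\prod_i\mu_i$. Even if $\theta$ is revealed, the Kullback–Leibler divergence between the two experiments is at most
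$$4N_e\delta^2\,E\prod_i\mu_i^2=4N_e\delta^23^{-m}.$$
By Pinsker's inequality, a test that is right with probability $2/3$ in both models needs $N_e\ge3^m/(18\delta^2)$. Taking one $\mu_i=0$ also shows that "almost every $\theta$" cannot be replaced by "every $\theta$".

## 6 CONCLUSIONS

For generic finite-valued baseline variables, agreement with one trial average certifies a stratified analysis in every subgroup, provided the analysis is regular or the stratifying set is closed. The analyst need not know why the analysis works. For effects given ancestral sets that are identifiable within strata, the trial average takes the place of the causal graph.

The results have limits. The trial and the records must sample the same population. The constants in Theorem 2 are too large for power calculations, and Theorem 1 gives no rate. Algorithm 1 is exhaustive. Finally, we have not determined which effects can be learned without the graph when their identification requires pooling across strata.

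## References

Abouei, A. M., Mokhtarian, E., Kiyavash, N., and Grossglauser, M. (2024). Causal effect identification in a sub-population with latent variables. *NeurIPS*.

Aloui, A., Dong, J., Hasan, A., and Tarokh, V. (2025). Conditional average treatment effect estimation under hidden confounders. arXiv:2506.12304.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8.

Christ, M. (2022). A three term sublevel set inequality. arXiv:2204.04346.

Cui, B. and Yang, Y. (2026). Assessing estimate of CATE from observational data via an RCT study. arXiv:2605.20710.

Dahabreh, I. J., Robins, J. M., and Hernán, M. A. (2020). Benchmarking observational methods by comparing randomized trials and their emulations. *Epidemiology*, 31.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46.

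Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.

Freni, F., Henckel, L., and Weichwald, S. (2026). Verifying formulas for interventional distributions. arXiv:2607.13883.

Huang, Y. and Valtorta, M. (2008). On the completeness of an identifiability algorithm for semi-Markovian models. *Annals of Mathematics and Artificial Intelligence*, 54.

Hussain, Z., Oberst, M., Shih, M.-C., and Sontag, D. (2022). Falsification before extrapolation in causal effect estimation. *NeurIPS*.

Jaber, A., Zhang, J., and Bareinboim, E. (2019). Causal identification under Markov equivalence: Completeness results. *ICML*.

Kalai, A. T., Samorodnitsky, A., and Teng, S.-H. (2009). Learning and smoothed analysis. *FOCS*.

Kallus, N., Puli, A. M., and Shalit, U. (2018). Removing hidden confounding by experimental grounding. *NeurIPS*.

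Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Shpitser, I., VanderWeele, T., and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. *UAI*.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Triantafillou, S. and Cooper, G. (2021). Learning adjustment sets from observational and limited experimental data. *AAAI*.

Triantafillou, S., Jabbari, F., and Cooper, G. F. (2023). Learning treatment effects from observational and experimental data. *AISTATS*.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41.

## A PROOFS

Throughout, "homogeneous" means positively homogeneous of degree one. For a nonnegative measure $\nu$ of mass $|\nu|$, put $F(\nu)=|\nu|\,b(\nu/|\nu|)$, with $F(0)=0$. Then $F$ is homogeneous. Writing $1_{\mathbf z}$ for the indicator of a stratum, we have
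$$F(P_\theta1_{\mathbf z})=p(\mathbf z)\big(\varphi_{\mathbf z}-\tau(\mathbf z)\big),\qquad \sum_{\mathbf z}F(P_\theta1_{\mathbf z})=\psi-\tau. \tag{2}$$

### A.1 Regular Methods

**Lemma 5.** *Let $H_1,\dots,H_q$, with $q\ge2$, be homogeneous functions on $(0,\infty)^n$ that are differentiable at the all-ones vector $\mathbf 1$. Suppose that $\sum_aH_a(h_a)=0$ whenever $\sum_ah_a=\mathbf 1$. Then each $H_a$ is linear, and $H_a(\mathbf 1)=0$.*

*Proof.* By homogeneity, the identity holds whenever $\sum_ah_a$ is a constant vector. Given $h_a=h$, choose positive vectors for the other indices so that the sum is constant. It stays constant when $h$ is replaced by $h+\lambda\mathbf 1$. Hence $H_a(h+\lambda\mathbf 1)=H_a(h)$ for all $\lambda>0$.

Taking $h=\mathbf 1$ gives $H_a(\mathbf 1)=0$. Moreover, $H_a(h)=\lambda H_a(\mathbf 1+h/\lambda)$. Letting $\lambda\to\infty$ gives $H_a(h)=\nabla H_a(\mathbf 1)\cdot h$. ∎

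**Lemma 6.** *Consider any DAG on $\mathbf A$, any $\mathbf Z\subseteq\mathbf A$, and any function $b$ with the properties in Definition 1. If $\sum_{\mathbf z}F(P_\theta1_{\mathbf z})=0$ for all $\theta$, then $F(P_\theta1_{\mathbf z})=0$ for all $\mathbf z$ and $\theta$.*

*Proof.* We use induction on $|\mathbf A|$. The case $\mathbf Z=\emptyset$ is trivial. For a value $\mathbf j$ of a subset $\mathbf J\subseteq\mathbf Z$, put
$$S(\mathbf j;\theta)=\sum_{\mathbf z\supseteq\mathbf j}F(P_\theta1_{\mathbf z}),$$
where the sum is over strata that extend $\mathbf j$.

*Step 1: linearity in one table.* Suppose that $S(\mathbf j;\theta)=0$ for all $\theta$, and let $Z_i\in\mathbf Z\setminus\mathbf J$. Let $P^a_\theta$ be the law obtained by replacing the table of $Z_i$ with a point mass at $a$. For a positive function $h$ of the parents of $Z_i$, define
$$H_a(h)=\sum_{\mathbf z\supseteq(\mathbf j,a)}F(h\,P^a_\theta1_{\mathbf z}).$$
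This function is homogeneous and analytic. Any positive $h_a$ with $\sum_ah_a=\mathbf 1$ form a table for $Z_i$, and $\sum_aH_a(h_a)$ is $S(\mathbf j;\cdot)$ evaluated with that table. By Lemma 5, $H_a$ is linear and $H_a(\mathbf 1)=0$.

To find its coefficients, fix a parent configuration $\mathbf s$, take $h=1_{\mathbf s}+\epsilon\mathbf 1$, and let $\epsilon\downarrow0$. If $\mathbf z$ conflicts with $\mathbf s$, its term is $\epsilon F(P^a_\theta1_{\mathbf z})$, which tends to zero. Otherwise the normalized measure converges to a point of a face, and $b$ is continuous there. Thus
$$H_a(h)=\sum_{\mathbf s}h(\mathbf s)\sum_{\mathbf z\supseteq(\mathbf j,a)}F(P^a_\theta1_{\mathbf z}1_{\mathbf s}). \tag{3}$$

*Step 2: deleting a variable.* By hypothesis, Step 1 applies with $\mathbf J=\emptyset$ to every $Z_i$. Setting $h=\mathbf 1$ gives
$$\sum_{\mathbf s}\sum_{\mathbf z:\,z_i=a}F(P^a_\theta1_{\mathbf z}1_{\mathbf s})=0\quad\text{for all }\theta.$$
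The compatible pairs $(\mathbf z,\mathbf s)$ correspond to the values of $\mathbf Z'=(\mathbf Z\cup\mathrm{pa}(Z_i))\setminus\{Z_i\}$. As $\theta$ varies, $P^a_\theta$ ranges over all positive networks on the DAG with $Z_i$ deleted. The restriction of $b$ to $Z_i=a$ has the properties in Definition 1 for that DAG and $\mathbf Z'$. By induction,
$$F(P^a_\theta1_{\mathbf z}1_{\mathbf s})=0\quad\text{for all }i,a,\mathbf z,\mathbf s,\theta. \tag{4}$$

*Step 3: refining the strata.* If $S(\mathbf j;\cdot)\equiv0$, then (3) and (4) give $H_a\equiv0$. Taking $h$ to be the actual probability of $Z_i=a$ given its parents, we get $S((\mathbf j,a);\cdot)\equiv0$. Start from $\mathbf J=\emptyset$ and add the variables of $\mathbf Z$ one at a time. ∎

**Proof of Theorem 1.** By (2), $\psi-\tau$ is real-analytic on a connected open parameter set. It either vanishes identically or has a null zero set. In the first case, Lemma 6 gives alternative 1. The second case is alternative 2. The two are exclusive by (2). ∎

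### A.2 Arbitrary Methods

We first treat one variable with independent parents. The level sets of a homogeneous function are thin, and we show that varying the laws of the parents rarely keeps a stratum within one of them.

**Lemma 7.** *Let $r\ge1$ and $q\ge2$. Let $u=(u_1,\dots,u_r)$ range over a product of sets of sizes $n_1,\dots,n_r\geq1$, and put $n=\prod_jn_j$. Draw distributions $\rho_j$ of $u_j$, and distributions $k(\cdot\mid u)$ on $\{1,\dots,q\}$, independently and uniformly. Put*
$$w_a(u)=k(a\mid u)\prod_j\rho_j(u_j).$$
*There are $C_0,c>0$, depending only on $q,n_1,\dots,n_r$, such that for all homogeneous Borel functions $F_a:(0,\infty)^n\to\mathbb R$ and all $\eta>0$,*
$$\Pr\Big(\Big|\sum_aF_a(w_a)\Big|<\eta\,|F_1(w_1)|\Big)\le C_0\,\eta^{c}.$$

*Proof.* We may assume $\eta\le1/2$. Draw independent $h_j$ uniformly from $(0,1)^{n_j}$, and put $M(u)=\prod_jh_j(u_j)$. With probability $\prod_j1/n_j!$, every $h_j$ has coordinate sum at most one. Given this event, the normalized $h_j$ are independent and uniform on their simplices. The event in the lemma is unchanged when all $w_a$ are scaled by one factor. It therefore suffices to prove the bound for $w_a(u)=M(u)k(a\mid u)$.

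*Step 1: smoothing.* For $\omega\in\mathbb R^n\setminus\{0\}$, choose $u^*$ with $|\omega(u^*)|=\|\omega\|_\infty$. Condition on all coordinates except $t_j=h_j(u_j^*)$, $j=1,\dots,r$. The phase $\Phi=\omega\cdot M$ is affine in each $t_j$, and the coefficient of $t_1\cdots t_r$ is $\omega(u^*)$. We have
$$\Big|\int_0^1e^{i\Phi}dt_1\Big|\le\min\Big(1,\frac2{|\partial_1\Phi|}\Big)\le3\,|\partial_1\Phi|^{-1/2}.$$
Also, $\int_0^1|\beta t+\gamma|^{-1/2}dt\le3|\beta|^{-1/2}$. Integrating over $t_2,\dots,t_r$ in turn gives
$$|E\,e^{i\omega\cdot M}|\le3^r\|\omega\|_\infty^{-1/2}.$$
For a Borel set $E\subset\mathbb R^n$ of finite volume $|E|$, let $g_E(s)=\Pr(M-s\in E)$. Apply Plancherel's theorem and split the integral at $\|\omega\|_\infty=R$. This gives $\|g_E\|_2^2\le R^n|E|^2+9^r|E|/R$. With $R=|E|^{-1/(n+1)}$,
$$\|g_E\|_2^2\le(1+9^r)\,|E|^{1+1/(n+1)}. \tag{5}$$
If $|E|=0$, (5) holds by Fubini's theorem.

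*Step 2: thin level sets.* For $\ell\in\mathbb Z$, let
$$E_\ell=\{w\in(0,1)^n:\ \ell\eta\le\log|F_1(w)|<(\ell+1)\eta\}.$$
These sets are disjoint, so $\sum_\ell|E_\ell|\le1$. By homogeneity, each ray from the origin meets $E_\ell$ in a possibly empty interval whose endpoints have ratio at most $e^\eta$. Polar integration gives $|E_\ell|\le1-e^{-n\eta}\le n\eta$.

*Step 3: combining the bounds.* Fix $\xi\in(0,1)$. Except with probability $\xi\sum_jn_j$, all coordinates of all $h_j$ exceed $\xi$. Given such $h_j$, the vector $(w_2,\dots,w_q)$ has density at most
$$D=\big((q-1)!\,\xi^{-r(q-1)}\big)^n.$$
Replace $w_2$ by $s=w_2+\dots+w_q$. This change of variables has Jacobian one, all of $s,w_3,\dots,w_q$ lie in unit cubes, and $w_1=M-s$.

Fix $w_3,\dots,w_q$, and put $G(s)=\sum_{a\ge2}F_a(w_a)$ wherever $w_2$ is positive. On the event in the lemma, $\log|G(s)|$ and $\log|F_1(w_1)|$ differ by at most $2\eta$. So if $w_1\in E_\ell$, then $s$ lies in
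$$E'_\ell=\{s\in(0,1)^n:\ (\ell-2)\eta\le\log|G(s)|<(\ell+3)\eta\}.$$
Note that $\sum_\ell|E'_\ell|\le5$. By (5), Step 2 and two applications of Cauchy–Schwarz,
$$\sum_\ell\int_{E'_\ell}g_{E_\ell}\le\sqrt{1+9^r}\,(n\eta)^{\frac1{2n+2}}\sum_\ell\sqrt{|E'_\ell||E_\ell|}\le\sqrt{5(1+9^r)}\,(n\eta)^{\frac1{2n+2}}.$$
Integrating over $w_3,\dots,w_q$, the probability is at most $\xi\sum_jn_j$ plus $D$ times the right side. Take $\xi=\eta^c$ with $1/c=(2n+2)(1+rn(q-1))$. ∎

**Proof of Theorem 2.** Order $Z_1,\dots,Z_m$ so that ancestors come first. Condition on the patient's stratum being $\mathbf z$. The density of $\theta$ is then proportional to its prior density times $p(\mathbf z)$. Define
$$S_i=\sum_{\mathbf z':\ z'_1=z_1,\dots,z'_i=z_i}F(P_\theta1_{\mathbf z'}).$$
Thus $S_0=\psi-\tau$ and $S_m=p(\mathbf z)(\varphi_{\mathbf z}-\tau(\mathbf z))$.

*One step.* Fix $i$, and let $U_1,U_2,\dots$ be the parents of $Z_i$ outside $\mathbf Z$. If there are none, use one dummy parent with a single state. Since $\mathbf Z$ is closed, all parents of each $U_j$ are among $Z_1,\dots,Z_{i-1}$. Let $\rho_j$ be the row of the table of $U_j$ selected by $\mathbf z$. Let $k(\cdot\mid u)$ be the rows of the table of $Z_i$ selected by $\mathbf z$. Call these at most $r+q^r$ rows the *block*, and condition on all other rows.

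Let $\mathbf z'$ agree with $\mathbf z$ before position $i$ and have $z'_i=a$. The measure $P_\theta1_{\mathbf z'}$ equals $w_a(u)=k(a\mid u)\prod_j\rho_j(u_j)$ times a factor that does not involve the block. Hence
$$S_{i-1}=\sum_aF_a(w_a),\qquad S_i=F_{z_i}(w_{z_i}),$$
for homogeneous Borel functions $F_a$ that do not depend on the block.

Similarly, $p(\mathbf z)=\sum_u\gamma(u)w_{z_i}(u)$ with fixed $\gamma(u)>0$. Under the prior, any entry of a row is below $1/(2Lq)$ with probability at most $1/2$, so its mean is at least $1/(4Lq)$. Since the rows are independent and $w_{z_i}\le1$, the value $p(\mathbf z)$ is at most $(4Lq)^{r+1}$ times its prior mean over the block. The conditional density of the block, relative to the uniform law, is therefore at most
$$\Lambda=L^{r+q^r}(4Lq)^{r+1}.$$

Put $R_i=\max(1,|S_i|/|S_{i-1}|)$, with $R_i=1$ if $S_i=0$. Take the worst constants in Lemma 7 over the finitely many possible state-space sizes. For $\lambda\geq1$ we obtain
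$$\Pr(R_i>\lambda\mid\mathbf z)\le\Lambda C_0\lambda^{-c}.$$
Thus $R_i$ is almost surely finite, and $E[R_i^{c/2}\mid\mathbf z]\le C_1:=1+\Lambda C_0$.

*All steps.* By the inequality of arithmetic and geometric means,
$$E\Big[\Big(\prod_iR_i\Big)^{c/(2m)}\,\Big|\,\mathbf z\Big]\le C_1.$$
This does not require the $R_i$ to be independent. By Markov's inequality, $\prod_iR_i\le(2C_1/\alpha)^{2m/c}$ with probability at least $1-\alpha/2$. Since there are at most $q^m$ strata, a random stratum has $p(\mathbf z)\ge\alpha/(2q^m)$ with probability at least $1-\alpha/2$. On both events, $|S_m|\le|S_0|\prod_iR_i$ gives
$$|\varphi_{\mathbf z}-\tau(\mathbf z)|\le\frac{2q^m}{\alpha}\Big(\frac{2C_1}\alpha\Big)^{2m/c}|\psi-\tau|.$$
This proves (1). For the last assertion, use the uniform prior, let $\alpha\to0$, and recall that every $p(\mathbf z)$ is positive. ∎

**Proof of Corollary 3.** Put $\Gamma=(CM/\alpha)^{Cm}\ge1$. Apply Theorem 2 at level $\alpha/M$ to each method, and Hoeffding's inequality to $\hat\tau$. With probability at least $1-3\alpha$, all estimation errors are at most $\varepsilon$, and (1) holds with factor $\Gamma$ for every method. A method with $\psi=\tau$ is then accepted. An accepted method has $|\psi-\tau|\le4\varepsilon$, so $|\hat\varphi_{\mathbf z}-\tau(\mathbf z)|\le\varepsilon+4\varepsilon\Gamma\le\delta$. ∎

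### A.3 Learning Without the Graph

We recall the ID algorithm and its properties (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2008). A *district* is a component under bidirected edges. Given an ADMG $\mathcal G'$, treatments $\mathbf X$ and outcomes $\mathbf Y$, let $\mathbf D^*$ be the ancestors of $\mathbf Y$, including $\mathbf Y$, after $\mathbf X$ is deleted. A *hedge* for a district $\mathbf D$ of $\mathcal G'[\mathbf D^*]$ is a bidirected-connected set $\mathbf H\supsetneq\mathbf D$ whose members are all ancestors of $\mathbf D$ in $\mathcal G'[\mathbf H]$.

The effect is identifiable if and only if no such district has a hedge; this formulation is from Abouei et al. (2024). If it is not identifiable, there are two finite models, with one hidden variable per bidirected edge, that have the same positive observed law and different effects.

If it is identifiable, fix a topological order $O_1,O_2,\dots$. For each district $\mathbf D$ of $\mathcal G'[\mathbf D^*]$, start from the kernels $\kappa_i=Q(o_i\mid o_{<i})$ of the observed law $Q$, and from the district $\mathbf T\supseteq\mathbf D$ of $\mathcal G'$. While $\mathbf T\ne\mathbf D$, let $\mathbf B$ be the ancestors of $\mathbf D$ in $\mathcal G'[\mathbf T]$. For $i\in\mathbf B$, simultaneously replace $\kappa_i$ by
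$$\kappa_i'(o_i\mid o_{<i})=\frac{\sum\prod_{j\in\mathbf T,\,j\le i}\kappa_j(o_j\mid o_{<j})}{\sum\prod_{j\in\mathbf T,\,j<i}\kappa_j(o_j\mid o_{<j})}, \tag{6}$$
where both sums are over the $o_j$ with $j\in\mathbf T\setminus\mathbf B$ and $j<i$. Then replace $\mathbf T$ by the district of $\mathcal G'[\mathbf B]$ that contains $\mathbf D$. In any model compatible with $\mathcal G'$ that has a positive observed law, the product of the final kernels over $\mathbf D^*$ equals the law of $\mathbf D^*$ under $do(\mathbf x)$, whatever the values of the remaining variables.

For any positive $Q$, generate the variables in order as follows. Use the final kernels on $\mathbf D^*$, set $\mathbf X=\mathbf x$, and use $Q(o_i\mid o_{<i})$ elsewhere. Define $\varphi^{\mathcal G'}(Q)$ as the resulting mean of $Y$. In a model compatible with $\mathcal G'$, the remaining variables sum out in reverse order, so this mean is $E[Y\mid do(\mathbf x)]$.

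**Lemma 8.** *In the setting of Section 3.3, every candidate is a regular method.*

*Proof.* Let $\mu$ lie in a face. Since the tables outside $\mathbf A$ are positive, the law $Q=\mu K$ makes some covariates constant and is otherwise positive. Define $\varphi^{\mathcal G'}(Q)$ by the same recipe, treating the constant covariates as variables with one state. On each face this is a rational function with positive denominators, so it is analytic.

Now let $Q_n\to Q$, with all laws of this form. For large $n$, the support of $Q_n$ contains that of $Q$. We claim that, at histories allowed by $Q$, every kernel computed from $Q_n$ converges to the corresponding kernel for $Q$, extended by zero.

This holds for the initial kernels, because such histories have positive probability. Suppose it holds before an update (6), and consider a term in which some variable leaves the support of $Q$. The first variable to do so has an allowed history, so its factor tends to zero. All other factors are at most one. The remaining terms converge to those for $Q$, and the limiting denominator is positive. This proves the claim. The same argument applies to the sum that defines the mean of $Y$. ∎

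For an ancestral $\mathbf Z\subseteq\mathbf V$, define an ADMG $\mathcal G^{\mathbf Z}$ on $\mathbf O\setminus\mathbf Z$. It retains the directed edges of $\mathcal G$ among these variables. It joins two variables by a bidirected edge whenever $\mathcal G$ has a bidirected path between them with all interior vertices in $\mathbf Z$.

**Lemma 9.** *Let $\mathbf Z\subseteq\mathbf V$ be ancestral.*

*(a) Each stratum follows a causal model compatible with $\mathcal G^{\mathbf Z}$, whose mean outcome under $do(\mathbf x)$ is $\tau(\mathbf z)$.*

*(b) If the effect given $\mathbf Z$ is identifiable within strata, then $P(Y\mid do(\mathbf X))$ is identifiable in $\mathcal G^{\mathbf Z}$.*

*Proof.* (a) Write each variable as a function of its parents and an independent noise, and substitute out the hidden variables. Each observed variable becomes a function of its parents in $\mathcal G$ and a set of noises. Two such sets intersect only if the variables are joined by a bidirected edge.

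Since $\mathbf Z$ is ancestral, the event $\mathbf Z=\mathbf z$ is unaffected by $do(\mathbf x)$. It is an intersection of events, one for each district of $\mathcal G[\mathbf Z]$, that involve disjoint blocks of noises. These blocks and the remaining noises are therefore independent given $\mathbf z$. If two variables outside $\mathbf Z$ use the same block, both are adjacent to its district by bidirected edges, so they are joined in $\mathcal G^{\mathbf Z}$.

(b) Take a finite model $\mathcal M$ for $\mathcal G^{\mathbf Z}$, with a positive observed law and one hidden variable $U_e$ per bidirected edge $e$. We realize it as a stratum of a model for $\mathcal G$.

For each $e$, choose a corresponding bidirected path in $\mathcal G$. Give the hidden variable on each link of the path an independent component for $e$. The first component has the law of $U_e$, and the others are uniform on its states. Let the variables of $\mathbf Z$ be binary. Each is a fair coin if, on every chosen path through it, the two adjacent components agree, and is $0$ otherwise. The other observed variables use their mechanisms from $\mathcal M$, reading the adjacent component in place of $U_e$.

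The event that all components agree has positive probability. Given this event, $\mathbf Z$ is uniform, and the other variables follow $\mathcal M$ independently of $\mathbf Z$. Hence the observed law is positive. The stratum $\mathbf Z=\mathbf 1$ lies within this event, so it has the observational and interventional laws of $\mathcal M$. Applying this construction to two models that witness non-identifiability in $\mathcal G^{\mathbf Z}$ would contradict Definition 3. ∎

**Proof of Theorem 4.**

*Part 1.* Apply Lemma 8 and Theorem 1 to each of the finitely many candidates. Fubini's theorem accounts for the tables of ancestors of $\mathbf V$ that are not ancestors of $\mathbf Z$.

*Part 2.* By Lemma 9(b), $(\mathbf Z,\mathcal G^{\mathbf Z})$ gives a candidate. By Lemma 9(a), it is correct.

*Part 3.* By Lemma 9(a), it suffices to show that the effect is identifiable in $\mathcal G^{\mathbf V}$. Suppose instead that there is a hedge $\mathbf H$ for a district $\mathbf D$. It contains $X$, since otherwise it would be a connected subset of $\mathbf D^*$ strictly containing a district. Hence it also contains a child $W$ of $X$, and a bidirected path from $W$ to $X$.

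Expand this path into a bidirected walk in $\mathcal G$. Before reaching $X$, the walk stays in $\mathbf V\cup(\mathbf H\setminus\{X\})$. The members of $\mathbf H\setminus\{X\}$ are ancestors of $Y$. They lie outside $\mathbf V$, so they are not ancestors of $X$, and they remain ancestors of $Y$ when $X$ is deleted.

Now consider the outcomes $\{Y\}\cup\mathbf V$ in $\mathcal G$. All vertices of the walk before $X$ lie in one district $\mathbf D'$ of the corresponding set $\mathbf D^*$. The set $\mathbf D'\cup\{X\}$ is bidirected-connected, and $X\to W\in\mathbf D'$, so it is a hedge. Thus $P(Y,\mathbf V\mid do(X))$ is not identifiable. Since $P(\mathbf V\mid do(X))=P(\mathbf V)$, neither is $P(Y\mid do(X),\mathbf V)$, a contradiction.

*Part 4.* The law $P$ is positive, and each candidate is smooth near it. Hence $\hat\varphi_{\mathbf z}-\varphi_{\mathbf z}$ and $\hat\psi-\psi$ are $O_p(N_o^{-1/2})$, while $\hat\tau-\tau=O_p(N_e^{-1/2})$. All these errors are $o_p(\varepsilon)$, and $\varepsilon\to0$. With probability tending to one, the returned candidates are therefore exactly those with $\psi=\tau$. By Part 1, these are the correct candidates. ∎
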